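\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tO}{\tilde O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Delocalization and random-matrix statistics in billiards with randomly distributed scatterers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a planar billiard with a $C^{1,1}$ hard wall, containing a Poisson process of on average $L$ point scatterers. Their scattering lengths are independent, have a fixed law and are bounded below. The Hamiltonian is not truncated, and nothing is assumed about the classical dynamics. Measure energies in mean level spacings and let $L(\log L)^{C}\le N\le L^{11/10}$. With probability tending to one, all eigenfunctions with energy in $[N,2N]$ have inverse participation ratio at most a power of $\log N$, and Weyl's law holds on intervals of polylogarithmic length. Near a uniformly chosen energy the fourth moments of the eigenfunctions are Gaussian. If the law of the couplings also gives polynomial weight to arbitrarily weak scatterers, then the local level statistics, averaged over disorder and energy, are those of the Gaussian orthogonal ensemble. In this range this establishes the delocalized side of the transition at $N\approx L$ conjectured by St\"ockmann, up to a power of the logarithm. Localization on the other side is not proved.
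\end{abstract}

\section{Motivation}

Microwave billiards filled with small scatterers show localized wave functions at low frequencies and extended ones at high frequencies (Kudrolli \emph{et al} 1995). St\"ockmann (2002) described this by a billiard with $L$ point scatterers at uncorrelated positions. He kept $N$ levels and replaced the eigenfunctions of the empty billiard by Gaussian variables and its spectrum by that of a random matrix. At strong coupling the resulting density of states changes its form at $L=N$. He conjectured that this marks a transition, with extended states and random-matrix behaviour for $L<N$, and with $N$ standing for the energy of the real billiard. Guhr and St\"ockmann (2004) computed the correlation functions of the same matrix model. That model has lost the dimension of the billiard. The real system, and the case of time-reversal symmetry, were left open.

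The difficulty is that for $N$ close to $L$ the billiard is far larger than the mean free path. In infinite volume two-dimensional disorder is expected to localize all states, and OpenAI (2026b) prove pure point spectrum for the lattice model. The conjecture therefore asks for a very large lower bound on the localization length. For the planar Anderson model at weak disorder, Schlag \emph{et al} (2002) and Black \emph{et al} (2025) give polynomial bounds. For planar band matrices Dubova \emph{et al} (2025) give a superpolynomial bound, and Lai and Yang (2026) a stretched exponential one. In dimension at least three, OpenAI (2026a) obtain absolutely continuous spectrum, and Yang and Yin (2026) obtain delocalization and GOE statistics on a lattice torus with polynomially small disorder. For point scatterers on a torus, Uebersch\"ar (2015) finds equidistributed eigenfunctions with positive probability at sufficiently high energy.

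In this paper the real billiard is treated for $L(\log L)^C\le N\le L^{11/10}$. At the lower end of this range its diameter is a stretched exponential of the mean free path. We insert the scatterers one at a time and move the energy along a complex characteristic, following von Soosten and Warzel (2019) and Yau and Yin (2025). The kernels $G^2$ and $|G|^2$, the fourth moment of a row of $G$, and form bounds on the Laplacian with weights $|G|^2$ are also the observables of OpenAI (2026a), as explained by Yang and Yin (2026). Our martingale estimate for that Laplacian is modelled on Kyng and Sachdeva (2016). What has to be added is a treatment of singular scatterers, their clusters and the wall, a planar closure that loses only logarithms, and a flow for the fourth moments of the wave functions.

\section{The model}

Let $\Omega\subset\mathbb R^2$ be a bounded connected domain with $C^{1,1}$ boundary; the stadium is an example. We normalize its area to $4\pi$, so that the mean level spacing is one. Let $X=\{r_l\}$ be a uniform Poisson process in $\Omega$ with on average $L$ points. Each point carries an independent parameter $\alpha_l$ with a fixed law $\varpi$, supported in some half-line $[\alpha_0,\infty)$. The Hamiltonian $H$ is $-\Delta$ on $\Omega\setminus X$, with Dirichlet conditions at the wall and
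\begin{equation}
\psi(x)=c_l\,(\log|x-r_l|-\alpha_l)+o(1),\qquad x\to r_l .
\end{equation}
This is the usual renormalized delta potential (Albeverio \emph{et al} 2005). The scattering length is $e^{\alpha_l}$, and large $\alpha_l$ means weak coupling. Identical scatterers are allowed. Let $E_a$ be the eigenvalues and $\psi_a$ a real orthonormal eigenbasis.

There are absolute constants $C_0,C_1,c_1>0$ such that the following theorems hold as $L\to\infty$ with
\begin{equation}\label{range}
L(\log L)^{C_0}\le N\le L^{11/10}.
\end{equation}

\begin{theorem}\label{T1}
With probability tending to one, both of the following hold.

(a) Every eigenfunction with $E_a\in[N,2N]$ satisfies $\int\psi_a^4\le(\log N)^{C_1}$. Moreover $|\psi_a(x)|\le(\log N)^{C_1}$ at all points at distance at least $N^{-100}$ from the scatterers.

(b) Every interval $I\subset[N,2N]$ with $|I|\ge(\log N)^{C_1}$ contains $|I|\,(1+O(1/\log N))$ eigenvalues.
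\end{theorem}

The deviation of the fourth moments from their Gaussian values is
\begin{equation}\label{Cdef}
\cC_{abcd}=|\Omega|\int\psi_a\psi_b\psi_c\psi_d-\delta_{ab}\delta_{cd}-\delta_{ac}\delta_{bd}-\delta_{ad}\delta_{bc}.
\end{equation}

\begin{theorem}\label{T2}
Let $E$ be uniform in $[N,2N]$ and independent of the scatterers, and put $m=(N/L)^{c_1}$. With probability tending to one, $|\cC_{abcd}|\le m^{-15}$ whenever all four levels lie within $m$ of $E$. In particular $|\Omega|\int\psi_a^4\to3$ for these levels.
\end{theorem}

\begin{theorem}\label{T3}
Assume in addition that for some $D$
\begin{equation}\label{tail}
\varpi([x,2x])\ge x^{-D}\quad\text{for all large }x .
\end{equation}
With $E$ as in Theorem~\ref{T2}, the point process $\{E_a-E\}$ converges in distribution to the bulk point process of the GOE with unit density.
\end{theorem}

Condition \eqref{tail} holds, for instance, if the couplings $1/\alpha_l$ are uniform in $(0,1]$.

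\section{The Green function}\label{sG}

Multiply lengths by $k=\sqrt N$ and divide energies by $k^2$. Then $\Omega$ has area $V=4\pi k^2$. Let $G(x,y)$ be the symmetric kernel of $(H-z)^{-1}$, and put
\[
G_w=G(\cdot,w),\qquad g(x)=\lim_{y\to x}\Bigl[G(x,y)+\frac1{2\pi}\log|x-y|\Bigr].
\]
By Krein's formula, a further scatterer at $w$ with parameter $\alpha$ changes $G$ by
\begin{equation}\label{krein}
\Delta_wG=-\tau\,G_w\otimes G_w,\qquad \tau=\frac1{g(w)-\kappa},\qquad \kappa=\frac{\alpha+\log k}{2\pi}.
\end{equation}
Ward's identity reads $\|G_x\|^2=\Im g(x)/\Im z$. Unmarked norms are $L^2$ norms or operator norms on $L^2$. In the empty plane $g$ tends, as $z\to E$, to a value $g_\circ$ with $\Im g_\circ=1/4$.

The mean free path is of order $\ell=(N/L)\log^2k$, and \eqref{range} gives $(\log k)^{C_0}\le\ell\le k^{1/5}$. With a small absolute constant $c_0$ we put
\[
\theta_0=\ell^{-c_0},\qquad r_0=\theta_0^{-4},\qquad r_1=\theta_0^{-16},\qquad b=\theta_0^{-20}.
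\]
We write $a\lesssim a'$, or $a=\tO(a')$, if $|a|\le(\log k)^Ca'$ for large $k$ with an absolute $C$. The constant $C_0$ is chosen last, so every fixed power of $\ell$ that occurs beats these logarithms. An error $O(k^{-100})$ is called negligible and is not displayed. The \emph{depth} of a point is its distance from the wall.

The first lemma is proved in the appendix.

\begin{lemma}\label{wall}
Let $M$ be the Green function without scatterers and $\Phi(x)=\frac i4H_0^{(1)}(\sqrt z|x|)$. Let $\frac14\le\Re z\le4$ and $\Im z\asymp1/\rho$, where $1\le\rho\le\ell$. For $|x-y|\ge\rho\log^2k$, $M(x,y)$ is negligible and decays exponentially on the scale $\rho$. If $y$ has depth at least $\rho\log^2k$, then $M(x,y)-\Phi(x-y)$ is negligible. Otherwise
\[
M(x,y)=\Phi(x-y)-\Phi(x-y^*)+O(1/\ell),
\]
where $y^*$ is the mirror image of $y$ in the tangent at the nearest point of the wall. In particular
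\[
|M(x,y)|\le\tfrac1{2\pi}\log_+|x-y|^{-1}+C,\qquad |M(x,y)|\le C|x-y|^{-1/2}+C/\ell,
\]
and the real and imaginary parts of the regularized diagonal are bounded above.
\end{lemma}

Call $X$ \emph{admissible} if for every $l$
\begin{equation}\label{adm}
\sum_{j\ne l,\ |r_j-r_l|\le b}\bigl(C'+\log_+|r_j-r_l|^{-1}\bigr)\le\log k-C''.
\end{equation}
Let $\Gamma$ be the matrix with entries $M(r_i,r_j)$, whose diagonal is regularized and reduced by $\kappa_i$. We choose $C'\ge2$ and $C''$ so large that, by Lemma~\ref{wall}, $|\Gamma_{ll}|$ exceeds $\sum|\Gamma_{lj}|$ by at least $3$, the sum being as in \eqref{adm}. Subsets of admissible sets are admissible. A disc of radius $b/2$ then contains at most $\log k$ scatterers, and any two scatterers are at least $1/k$ apart.

To estimate the probability of \eqref{adm}, use Mecke's formula and the exponential moment of order $2-1/\log k$. The expected number of indices violating \eqref{adm} is at most
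\[
CLk^{-2}\exp\bigl[C(L/V)(b^2+\log k)\bigr]=O(L/N).
\]
So $X$ is admissible with probability tending to one.

Let $X$ be admissible, $k^{-2}\le\Im z\le C/\ell$, and $\zeta=z+i/r_1$. With $M$ and $\Gamma$ taken at $\zeta$,
\begin{equation}\label{short}
G(\zeta)=M-\sum_{ij}(\Gamma^{-1})_{ij}M_{r_i}\otimes M_{r_j},\qquad
G(z)=G(\zeta)-\frac i{r_1}G(\zeta)G(z).
\end{equation}
Here $\|\Gamma^{-1}\|_{\infty\to\infty}\le1$ by diagonal dominance. The Neumann series converges with ratio $1-c/\log k$, so $G(\zeta)$ is negligible at distances larger than $b$.

These formulas also dispose of the singularities. Call a point \emph{regular} if it is at distance at least $k^{-C_*}$ from $X$, where $C_*\ge200$ is a large absolute constant. Apply the second identity in \eqref{short} on both sides of $G(z)$. It bounds $|G(x,y)|$ by $k^C$ times a product of logarithms of the distances between $x$, $y$ and $X$, with $C$ independent of $C_*$. Irregular points, and pairs closer than $k^{-C_*}$, therefore contribute negligibly to all integrals below, and we discard them. On the remaining set $G$ is H\"older continuous in $x,y,z$ with a constant polynomial in $k$. Hence suprema may be taken over nets of polynomial size, and integral operators may be replaced by matrices of polynomial size.

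Let $\cB$ be the set of points within $r_0$ of a scatterer or of the wall. The other points are \emph{good}. Partition $\Omega$ into \emph{cells} of area $\asymp b^2$ and diameter $O(b)$, which are the squares of one grid at depth larger than $Cb$. The set $\cB$ occupies a fraction $\tO(r_0/b)$ of each cell.

\begin{lemma}\label{nonconc}
For admissible $X$, a regular point $y$ and a cell $Q$ with $b$-neighbourhood $Q^*$,
\[
\int_{Q\cap\cB}|G(x,y)|^2dx\lesssim\theta_0^4\int_{Q^*}|G(x,y)|^2dx+r_1\one_{y\in Q^*}.
\]
\end{lemma}

\begin{proof}
Within distance $b$ of any point, $\cB$ consists of $\tO(1)$ discs and a layer along the wall. Lemma~\ref{wall} and \eqref{short} give $\int_\cB|G(x,y;\zeta)|\,dy\lesssim r_0r_1^{1/2}$. By Schur's test and $G(\zeta)G(\zeta)^*=\Im G(\zeta)/\Im\zeta$,
\[
\|\one_\cB G(\zeta)\|^2\lesssim r_0r_1^{3/2}=\theta_0^4r_1^2 .
\]
Also $\|G_y(\zeta)\|^2\lesssim r_1$. Insert both bounds, and the range $b$ of $G(\zeta)$, in the second identity of \eqref{short}.
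\end{proof}

\section{The average over the scatterer positions}\label{sF}

Fix $E\in[\frac12,3]$ and put $\tau_\circ=1/(g_\circ-\kappa)$ and $\mu=\langle|\tau_\circ|^2\rangle^{-1}$. Brackets denote the average over $\alpha$. The law $\varpi$ will enter Theorems \ref{T1} and \ref{T2} only through $\alpha\ge\alpha_0$ and $\mu\asymp\log^2k$.

Give the scatterers independent uniform arrival times in $[0,t_*]$, where $t_*=L/(\mu V)\asymp1/\ell$. They then arrive at rate $\mu$ per unit area. The order of arrival is taken to be the same for all $E$. For a spectral parameter $z$ put
\[
s=4\Im z,\qquad n=Vs,\qquad \theta=\max(\theta_0,n^{-4/9}).
\]
Let $T$ and $S$ be the operators with kernels $|G(x,y)|^2$ and $G(x,y)^2$, and let $\Pi_0$ be the projection on the constants. Put $n_0=(\log k)^{C_2}$ with $C_2$ large.

\begin{proposition}\label{LL}
If $X$ is admissible then, outside an event of probability at most $k^{-10}$, the following holds. Let $t\ge t_*/2$, $\Re z\in[\frac12,3]$ and $n_0/V\le s\le1/\ell$. The Green function of the scatterers present at time $t$ satisfies $|g-g_\circ|\lesssim\theta$ at good points, and at regular points
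\begin{equation}\label{pt}
\Im g(x)\lesssim1,\qquad |G(x,y)|\lesssim\theta+\one_{|x-y|\le r_0/2}.
\end{equation}
If $n\le\ell^{1/2}$, then moreover $\|sS\|+\|sT-\Pi_0\|\lesssim\theta$.
\end{proposition}

The proof occupies sections \ref{sF} to \ref{sD}. By a net argument it suffices to follow one characteristic
\[
\dot z_t=\mu\langle\tau_\circ\rangle,\qquad\text{so that}\quad \dot s=-1,\quad s_0\asymp1/\ell ,
\]
with $\Re z_t=E+\tO(1/\ell)$, until $n=n_0$ or $t=t_*$. Along it $\theta$ is nondecreasing and $\int dt/s\lesssim1$.

We use Freedman's inequality for matrices (Tropp 2011). Suppose a martingale of $d_1\times d_2$ matrices has jumps of norm at most $\beta$. The probability that its norm reaches $y$, while both predictable quadratic variations have norm at most $\sigma^2$, is at most $(d_1+d_2)\exp[-y^2/(2\sigma^2+2\beta y/3)]$. This extends to compensated Poisson integrals by discretizing time. We take a union bound over nets and over dyadic values of $\sigma$ and $s$. Then every martingale below is $\tO(\sigma+\beta)$, outside an event of probability smaller than any power of $k$.

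Let $U_t(x,y)$ be the increment of $G(x,y)$ during $[0,t]$, omitting the jumps caused by arrivals within $r_0$ of $x$ or $y$. For $x=y$ use $g(x)$. We stop the process when the configuration becomes inadmissible, when
\begin{equation}\label{H1}
|U_t(x,y)|\le\theta\quad\text{for all regular }x,y
\end{equation}
fails, or when condition \eqref{H2} below fails. We shall improve \eqref{H1} and \eqref{H2}. The improvements use only left limits, so they hold at the stopping time as well. Hence the process does not stop if $X$ is admissible.

Call an arrival \emph{allowed} if its position is regular and $|\tau|\le1$.

\begin{lemma}\label{schur}
Before the stopping time, \eqref{pt} holds and $|g-g_\circ|\le2\theta$ at good points. Arrivals at good points, and arrivals that keep the configuration admissible, are allowed. If $x$ is regular, $y$ is good and $|x-y|\ge r_0\log^2k$, then
\begin{equation}\label{row}
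|G_t(x,y)|\lesssim\theta^2+\sum_u|U_{t_u}(u,y)|.
\end{equation}
Here the $\tO(1)$ points $u$ and times $t_u\le t$ do not depend on $y$, and $u$ is regular before $t_u$.
\end{lemma}

\begin{proof}
Let $Y$ be the set of scatterers joined to $x$ or $y$ by a chain of steps of length at most $r_0$. By admissibility $|Y|\le2\log k$. Follow in time the matrix of $G$ on $x$, $y$ and the points of $Y$ that have not yet arrived, with $g-\kappa$ on the diagonal at the latter. By \eqref{krein}, the arrival of a point of $Y$ replaces this matrix by a Schur complement. Adding a matrix to a Schur complement is the same as adding it to the corresponding block before the elimination. So $G_t$ on $\{x,y\}$ is the Schur complement of $\mathbf M+\mathbf U$, where $\mathbf M$ is the matrix at time zero and $\mathbf U$ collects all other increments.

An entry of $\mathbf U$ is a value of $U$, minus the jumps from those points of $Y$ that are farther than $r_0$ from both of its arguments. By induction over the arrivals each such jump is $\tO(\theta^2)$. Thus the entries of $\mathbf U$ are at most $2\theta$, and no constants accumulate in the induction.

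The $Y$-block of $\mathbf M+\mathbf U$ is diagonally dominant with margin at least $1$. The same is true after an admissible arrival is adjoined, which gives $|\tau|\le1$. The off-diagonal entries are $\tO(1)$, so $|G(x,y)|+\Im g(x)\lesssim1$. If $|x-y|\ge r_0/2$, then $Y\cup\{x,y\}$ splits into two groups that separate $x$ from $y$ and are at distance at least $r_0/(6\log k)$. The entries between the groups are $\tO(\theta)$, and hence so is $G(x,y)$. For good $x=y$ the set $Y$ is empty. For good $y$ the set $Y$ depends on $x$ only, and the formula for the Schur complement gives \eqref{row}.
\end{proof}

We may now restrict all jumps to allowed arrivals. Set $\tau=0$ for the others and put
\[
h(w)=\mu\langle\tau_\circ-\tau\rangle,\qquad p(w)=\mu\langle|\tau|^2\rangle,\qquad q(w)=\mu\langle\tau^2\rangle .
\]
These act as multiplication operators, and $\circ$ denotes the entrywise product of kernels. From \eqref{krein} and $\partial_zG=GG$ we obtain, up to martingale terms,
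\begin{equation}\label{flow}
\begin{aligned}
dG&=GhG\,dt,\\
dT&=\bigl[TpT+2\Re(\bar G\circ GhG)\bigr]dt,\\
dS&=\bigl[SqS+2\,G\circ GhG\bigr]dt.
\end{aligned}
\end{equation}
Let $d(x)=\|G_x\|^2$ and $\hat h=\theta+\one_\cB$. Lemmas \ref{nonconc} and \ref{schur}, Ward's identity and $\|G\|\le4/s$ give
\begin{equation}\label{basic}
\begin{gathered}
|h|+|p-1|+|sd-1|\lesssim\hat h,\qquad \|\one_\cB G_x\|^2\lesssim\theta_0^4/s,\\
\|\hat hG_x\|^2+\|G_x\|_4^4\lesssim\theta^2/s,\qquad \|\diag(G_x)\,G\|\lesssim\theta/s .
\end{gathered}
\end{equation}
In the last bound the disc $|x-y|\le r_0$ is estimated in Hilbert--Schmidt norm, by $\tO(r_0s^{-1/2})$. The jumps of $T$ and $d$ are
\begin{align*}
\Delta_wT(x,y)&=-2\Re\bigl[\tau G_w(x)\bar G(x,y)G_w(y)\bigr]+|\tau G_w(x)G_w(y)|^2,\\
\Delta_wd(x)&=-4s^{-1}\Im\bigl[\tau G_w(x)^2\bigr],
\end{align*}
and that of $S$ is analogous to the first. Writing $G_wf$ for a pointwise product, we get
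\begin{equation}\label{jumps}
\begin{gathered}
s\|\Delta_wT\,f\|+s\|\Delta_wS\,f\|\lesssim\theta\|G_wf\|,\qquad s|\Delta_wd|\lesssim|G_w|^2,\\
s|\langle u,\Delta_wT\,f\rangle|\lesssim\|G_wu\|\,\|G_wf\| .
\end{gathered}
\end{equation}

\section{The diffusion kernel}\label{sK}

Let $\cF$ be the space of real functions that are constant on cells, and $\Pi$ the operator of averaging over cells. Put
\[
(\cA f)(x)=\int T(x,y)\bigl(f(x)-f(y)\bigr)dy,\qquad e_f(x)=\int T(x,y)\bigl(f(x)-f(y)\bigr)^2dy .
\]
Then $\langle f,\cA f\rangle=\frac12\int e_f=\frac12\|[G,f]\|_{\rm HS}^2$. On $\cF$ define $A=s\Pi\cA$ and $B=s(1-\Pi)\cA$, and write $A[f]=\langle f,Af\rangle$. The initial values are treated in the appendix.

\begin{lemma}\label{init}
At $t=0$ we have $\|S\|+\|(1-\Pi)T\|\le\theta_0\ell$. For $f\in\cF$ we have $\|B_0f\|^2\lesssim\theta_0^2A_0[f]$, and there is a function $F$ on the plane, constant outside a disc of radius $Ck$, with
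\begin{equation}\label{ext}
\|f-F\|_{L^2(\Omega)}^2+\ell^2\|\nabla F\|^2\le CA_0[f].
\end{equation}
\end{lemma}

We compare $A$ with the solution of $\partial_t\hat A=(\hat A-\hat A^2)/s$, namely
\[
\hat A=\frac{KA_0}{1+(K-1)A_0},\qquad K=\frac{s_0}s .
\]
The diffusion length is $R=\ell\sqrt K$, so that $sR^2\asymp\ell$. The remaining stopping condition is
\begin{equation}\label{H2}
|A[f]-\hat A[f]|\le\theta^{1/2}\hat A[f],\qquad \|Bf\|^2\le\theta\hat A[f]\qquad(f\in\cF).
\end{equation}

Since $0\le A_0\le3$, we have
\[
\hat A[f]\asymp\min_{u\in\cF}\bigl(\|f-u\|^2+KA_0[u]\bigr).
\]
In particular $\hat A$ increases in time up to a constant factor. Mollifying $F$ on a scale $\rho\in[1,k]$ changes it by $C\rho\|\nabla F\|$ in $L^2$. By comparison of dyadic averages, the mollified function has oscillation at most $C\log k\,\|\nabla F\|$. This is where the dimension two enters. Apply \eqref{ext} to the minimizer and mollify on the scale $R$; if $R>k$, replace $F$ by its mean. This gives a decomposition
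\begin{equation}\label{dec}
f=F+f',\qquad \|f'\|^2+R^2(\osc F)^2\lesssim\hat A[f].
\end{equation}
Summing over pairs of cells at distance $O(b)$, \eqref{ext} also gives
\begin{equation}\label{nn}
b^2\sum(f_Q-f_{Q'})^2\le C\hat A[f].
\end{equation}

Two consequences will be used. First, Lemma~\ref{nonconc}, \eqref{H2} and \eqref{nn} show that
\begin{equation}\label{ef}
\int e_f\le4\hat A[f]/s,\qquad \int_\cB e_f\lesssim\theta_0^4\hat A[f]/s .
\end{equation}
Second, write $f=\Pi F+\Pi f'$ and use \eqref{pt} and $\|\Pi f'\|_\infty\le C\|f'\|/b$. For every regular $w$,
\begin{equation}\label{lev}
\min_c\|G_w(f-c)\|^2\lesssim\Bigl(\theta^2+\frac{r_0^2}{b^2}+\frac1{sR^2}\Bigr)\hat A[f]\lesssim\theta^2\hat A[f].
\end{equation}
It will follow that a single scatterer changes the form $A$ only by a small relative amount.

\begin{lemma}\label{op}
Up to the stopping time, $\|sS\|+\|s(1-\Pi)T\|\lesssim\theta$.
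\end{lemma}

\begin{proof}
By \eqref{jumps} and $\int\|G_wf\|^2dw\lesssim\|f\|^2/s$, the martingale parts of $sT$ and $sS$ have jumps $\tO(\theta)$ and variations $\tO(\theta^2)$. They are therefore $\tO(\theta)$. The entrywise products in \eqref{flow} have row sums at most $\|G_x\|\|GhG_x\|\lesssim\theta/s^2$.

Schur's test and \eqref{basic} give $\|\one_\cB T\|\lesssim\theta_0^2/s$. Hence $\|pT\|$ and $\|qS\|$ are at most $(1+\tO(\theta))/s$. The factor $s$ cancels the growth rate $1/s$. Subtract the martingale parts and apply Gronwall's inequality, starting from Lemma~\ref{init}.
\end{proof}

\begin{lemma}\label{form}
Up to the stopping time, $|A[f]-\hat A[f]|\lesssim\theta\hat A[f]$ and $\|Bf\|^2\lesssim\theta^2\hat A[f]$ for all $f\in\cF$.
\end{lemma}

\begin{proof}
All operators involved annihilate constants. On their orthogonal complement in $\cF$ put $W=\hat A^{1/2}$. By \eqref{ext}, $W\ge c/k$, so negligible errors stay harmless.

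\emph{The drift of $A$.} The term $TpT$ contributes $\int p\,[d\,e_f-(\cA f)^2]$ to the derivative of $\langle f,\cA f\rangle$. For the other term use $[GhG,f]=Gh[G,f]+[G,f]hG$. Its contribution is at most
\[
Cs^{-1}\|[G,f]\|_{\rm HS}\|h[G,f]\|_{\rm HS}\lesssim\theta\hat A[f]/s^2,
\]
by \eqref{ef}. Now use \eqref{basic}, \eqref{ef}, $(\cA f)^2\le d\,e_f$ and $\|s\cA f\|^2=\|Af\|^2+\|Bf\|^2$. They show that the drift of $A$ is $(A-A^2)/s$, up to a form bounded by $\tO(\theta/s)\hat A$.

\emph{The martingale of $A$.} By \eqref{jumps}, for any constants $c,c'$,
\begin{equation}\label{jA}
s|\langle u,\Delta_w\cA\,f\rangle|\lesssim\|G_w(u-c')\|\,\|G_w(f-c)\|.
\end{equation}
By \eqref{lev} the jumps of $W^{-1}AW^{-1}$ are $\tO(\theta^2)$. For the variation apply \eqref{lev} to $u$ and choose $c=f(w)$:
\[
\int\|W^{-1}\Delta_wA\,f\|^2dw\lesssim\theta^2\int e_f\lesssim\theta^2\hat A[f]/s .
\]
So the martingale part of $Z=W^{-1}(A-\hat A)W^{-1}$ is $\tO(\theta)$. Since $\dot W=(1-\hat A)W/2s$, the drift of $Z$ is
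\[
-\frac1{2s}(\hat AZ+Z\hat A)-\frac1sZ\hat AZ+\tO(\theta/s).
\]
The first term generates contractions, and the second is $O(\theta/s)$ by \eqref{H2}. Hence $\|Z\|\lesssim\theta$.

\emph{The operator $B$.} The term $TpT$ contributes
\[
\int T(x,w)p(w)\bigl[d(w)(f(x)-f(w))+(\cA f)(w)\bigr]dw
\]
to the derivative of $(\cA f)(x)$. By \eqref{basic} and Cauchy--Schwarz we have, pointwise and up to the martingale term,
\begin{equation}\label{Af}
d(s\cA f)=\Bigl[Tp\,(s\cA f)+\tO\bigl(\theta\sqrt{e_f/s}\bigr)\Bigr]dt .
\end{equation}
By Lemma~\ref{op} and \eqref{ef}, the drift of $Bf$ has norm $\lesssim\theta\hat A[f]^{1/2}/s$.

From \eqref{jA} and \eqref{lev}, $s|\langle u,\Delta_w\cA f\rangle|\lesssim\theta\|G_wu\|\hat A[f]^{1/2}$ for all $u\in L^2$. This bounds the jumps of $BW^{-1}$ by $\tO(\theta)$, and one of its variations by $\tO(\theta^2)$. For the other, \eqref{jumps} applied to $f-f(w)$ gives
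\[
\|s\Delta_w\cA\,f\|^2\lesssim\theta^2e_f(w)+\int_{|x-w|\le r_0}(f(x)-f(w))^2dx .
\]
By \eqref{ef} and \eqref{nn} its integral over $w$ is $\lesssim\theta^2\hat A[f]/s$. Since $\hat A$ increases up to a constant, $W$ may be frozen at the end of the dyadic interval of $s$ under consideration. Freedman's inequality and Lemma~\ref{init} complete the proof.
\end{proof}

This improves \eqref{H2}. It also describes $P=sT$. By Lemmas \ref{op} and \ref{form}, and because the cell averages of $sd$ are $1+\tO(\theta)$, we have $P=(1-\hat A)\Pi+\tO(\theta)$ in norm. The spectral gap of $A_0$ is at least $c\ell^2/k^2$. So $1-\hat A=\Pi_0+O(n/\ell)$ for $n\le\ell^{1/2}$, which gives the last assertion of Proposition~\ref{LL}.

For every $n$ we have $1-A_0=\Pi P_0\Pi+\tO(\theta_0)$ on $\cF$. With $\Theta=\Pi P_0(1+(K-1)A_0)^{-1}\Pi$ we therefore get
\begin{equation}\label{smooth}
\|P-\Theta\|\lesssim\theta,\qquad \|\Theta\|_{2\to\infty}\lesssim\frac1R+\frac1k\lesssim\sqrt s\,\theta^{9/8}.
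\end{equation}
To check the second bound, let $f=(1+(K-1)A_0)^{-1}u$ with $\|u\|=1$. Then $\|f\|^2+KA_0[f]\le C$. By \eqref{ext} and mollification on the scale $\ell$, $f=F+f'$ with $\|f'\|\le CK^{-1/2}$ and $\|F\|_\infty\lesssim1/R+1/k$. Finally $\|P_0\|_{2\to\infty}\lesssim1/\ell$ by Lemma~\ref{wall}.

Norm bounds do not yet say where an individual row of $P$ lives. The next lemma supplies this.

\begin{lemma}\label{escape}
Before the stopping time, for every good $x$,
\[
\int_{|x-y|>\theta_0^{-2}R}P(x,y)\,dy\lesssim\theta_0 .
\]
\end{lemma}

\begin{proof}
Let $\rho$ be $\theta_0^{-2}R_t$, rounded down to a power of two. We may assume $\rho\le Ck$, and then $\theta=\theta_0$ and $R\le k$ up to time $t$. Let $\chi$ be a smooth cutoff, equal to $1$ for $|x|\le\frac14$ and to $0$ for $|x|\ge\frac12$. For $x_0$ in a net, let $f\in\cF$ take the values of $\chi((x-x_0)/\rho)$ at the cell centres. It suffices to show that $|s\cA f|\lesssim\theta_0$ at good points.

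We first prove an $L^2$ bound at every time $v\le t$. The matrix $(1+KA_0)^{-1}$ is the transition matrix of the reversible walk generated by $-A_0$, run for an exponential time of mean $K$. Conjugation by $e^\phi$ with $|\nabla\phi|\le1/(R\log^3k)$ changes the symmetric part of $KA_0$ by $o(1)$. So the walk moves by $\tO(R)$, up to negligible probability. Consequently $f-(1+KA_0)^{-1}f$ is $\tO(R/\rho)$ everywhere, and negligible for $|x-x_0|>\rho$. Outside a layer of width $\tO(R)$ along the wall the walk is a symmetric lattice walk, and the bound improves to $\tO(R^2/\rho^2)$. Therefore $\|\hat Af\|^2\lesssim R^3/\rho\lesssim\theta_0^2R^2$. Also $\hat A[f]\le CKA_0[f]\lesssim R^2$. Lemma~\ref{form} now gives
\begin{equation}\label{L2}
\|s_v\cA_vf\|\lesssim\theta_0R_v .
\end{equation}

Next evaluate \eqref{Af} at a good point $x$. No scatterer has arrived within $r_0$ of $x$, and the compensator of such arrivals is $\tO(r_0^2t_*)$. Any other arrival causes a jump
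\[
\lesssim\theta s\,\bigl|\bigl(G[(f(x)-f)\bar G_x]\bigr)(w)\bigr|+|G(x,w)|^2 .
\]
This is $\tO(\theta)$, and its square integrates to $\tO(\theta^2/s)$. Let $y_t$ be $|s\cA f|$ at good points and zero elsewhere. Since $|s_0\cA_0f|\lesssim\ell/\rho$ and $P\one_\cB\lesssim\theta_0^4$,
\[
y_t\le\tO(\theta_0)+2\int_0^tP_vy_v\,\frac{dv}{s_v}.
\]
Iterate this $j$ times. For $v_1>\dots>v_j$, insert \eqref{smooth} successively from the right and use $\|P\|_{2\to\infty}\lesssim\sqrt s$. This gives
\[
\|P_{v_1}\cdots P_{v_j}\|_{2\to\infty}\lesssim\bigl(1+\theta_0^{j-1}\sqrt\ell\bigr)/R_{v_j}.
\]
Take $j$ to be a constant larger than $1/c_0$ and apply \eqref{L2}.
\end{proof}

\section{The density of states}\label{sD}

It remains to improve \eqref{H1}. We have
\begin{equation}\label{U}
U_t(x,y)=\int_0^t(GhG)(x,y)\,dv+U_t^{\rm m}(x,y)+\tO(r_0^2t_*),
\end{equation}
where the last term compensates the omitted arrivals. The martingale $U^{\rm m}$ has jumps $\tO(\theta^2)$. Writing $T_x=T(\cdot,x)$, Freedman's inequality gives
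\begin{equation}\label{Um}
|U_t^{\rm m}(x,y)|^2\lesssim\theta^4+\int_0^t\langle T_x,T_y\rangle\,dv .
\end{equation}
Passing to a net point can change the set of omitted arrivals, but only by $\tO(1)$ jumps of size $\tO(\theta^2)$.

\emph{The martingale.} Fix $t$ and a regular $x$. Let $Y$ be the set of good $y$ with $|x-y|\ge r_0\log^2k$ and $|G_t(x,y)|>\theta^{1.05}$. Then $|Y|\lesssim\theta^{-2.1}/s$. At a time $v\le t$ and a regular point $u$, \eqref{smooth} and \eqref{basic} give
\[
\langle T_u,T\one_Y\rangle\lesssim s_v^{-1}\bigl(\theta\|T_u\|_2+\sqrt{s_v}\,\theta^{9/8}\|T_u\|_1\bigr)|Y|^{1/2}\lesssim s_v^{-3/2}\theta^{9/8}|Y|^{1/2}.
\]
The integral in \eqref{U} has $L^2$ norm $\lesssim\theta s^{-1/2}$ in $y$. So \eqref{row} and \eqref{Um} yield
\[
s\int_Y|G_t(x,y)|^2dy\lesssim\theta^2+s|Y|\theta^4+\theta^{9/8}(s|Y|)^{1/2}\lesssim\theta^{0.07}.
\]
Together with \eqref{pt} and \eqref{basic} this gives $\|T_x\|^2=\|G_x\|_4^4\lesssim\theta^{2.07}/s$. Returning to \eqref{Um}, we obtain $|U^{\rm m}|\lesssim\theta^{1.03}$.

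\emph{The drift.} Let $\gamma_t$ be $g_t-g_\circ$ at good points and zero elsewhere. Then $h=\xi\gamma+h\one_\cB$, where $\xi=\tO(1)$ vanishes on $\cB$. Since $(GhG)(x,x)=(Sh)(x)$, at good points
\[
\gamma_t=\int_0^tS_v\xi_v\gamma_v\,dv+\tO(\theta^{1.03}).
\]
Iterate this $j$ times. The remainder is an integral, with respect to $\prod dv_i/s_{v_i}$ over $v_1>\dots>v_j$, of
\[
\bigl[(sS\xi)_{v_1}\cdots(sS\xi)_{v_j}\gamma_{v_j}\bigr](x).
\]
Split $\gamma_{v_j}$ at the circle of radius $j\theta_0^{-2}R_{v_1}$ about $x$. All intermediate points are good, so by Lemma~\ref{escape} the outer part contributes $\tO(\theta_0\theta)$. For the inner part use $\|sS\|_{2\to\infty}\lesssim\sqrt s$ for the first factor and Lemma~\ref{op} for the others. With all quantities taken at $v_1$, its contribution is
\[
\lesssim\theta^{j}\sqrt s\,\min(\theta_0^{-2}R,k)\lesssim\theta^{j}\min\bigl(\theta_0^{-2}\sqrt\ell,\sqrt n\bigr)\le\theta^2,
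\]
if $j$ is a large enough constant. Hence $|\gamma|\lesssim\theta^{1.03}$.

By \eqref{basic} we now have $|(GhG)(x,y)|\lesssim\theta^{1.03}/s$ for all regular $x,y$. Therefore $|U|\lesssim\theta^{1.03}$. For large $C_2$ and $C_0$ this is less than $\theta/2$. Proposition~\ref{LL} is proved.

\begin{proof}[Proof of Theorem \ref{T1}]
For $z=E+i\eta$,
\[
\sum_a\frac{\eta\,\psi_a(x)^2}{(E_a-E)^2+\eta^2}=\Im g(x).
\]
Taking $E=E_a$ and $\eta=n_0/V$ gives $V\psi_a(x)^2\lesssim n_0$ at regular points. The irregular points contribute negligibly to $\int\psi_a^4$. This proves (a).

Integration over $x$ gives $\Im\Tr G=\frac V4(1+\tO(\theta))$. In the original units this says that the level density, smoothed with a Poisson kernel of width $n_0$, is $1+\tO(\theta)$. In particular an interval of length $n_0$ contains $O(n_0)$ levels. Integrating over $I$, the count differs from its smoothed version by $\tO(n_0)$. This proves (b).
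\end{proof}

\section{The wave function amplitudes}

We prove Theorem~\ref{T2}. Regard \eqref{Cdef} as a symmetric four-linear form on functions. It does not depend on the scatterers. For symmetric kernels $K_i$ put
\[
\Xi(K_1,\dots,K_4)=V^{-4}\langle\cC,(K_1\otimes\dots\otimes K_4)\,\cC\rangle .
\]
This is a fixed linear combination of averages, over points of $\Omega$, of products of the four kernels. So if all four kernels are $\tO(1)$ pointwise, then
\begin{equation}\label{crude}
|\Xi(K_1,\dots,K_4)|\lesssim\min_i\|K_i\|_{\rm HS}/V .
\end{equation}

Put $\nu=\theta_0^{-1/20}$. Take the characteristic that ends at time $t_*$ with real part $E$ and $n=\nu$, and follow it from $n=\nu^3$. On this stretch $\theta=n^{-4/9}$. Let $\eta_j$ run through $0$ and the numbers $2^j/V\le\nu^{20}/V$, and put
\[
G^j=G_t(z_t+i\eta_j),\qquad \Sigma=\sum_j\Im G^j,\qquad \Xi_t=\Xi(\Sigma,\Sigma,\Sigma,\Sigma)\ge0 .
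\]
We set $\Xi_t=0$ from the moment at which admissibility or the conclusion of Proposition~\ref{LL} fails. This can only decrease its drift. At the start
\[
\Xi\lesssim V^{-2}\iint\Sigma(x,y)^4+(V^{-2}\Tr\Sigma^2)^2\lesssim\theta^4\le\nu^{-5}.
\]

We need bounds on the entrywise powers of $\Sigma$:
\begin{equation}\label{had}
\|\Sigma^{\circ3}\|+\|\Sigma^{\circ4}\|\lesssim\theta/s,\qquad
\langle u,\Sigma^{\circ2}u\rangle\lesssim\theta^{1/3}\|u\|^2/s\quad\text{if }\textstyle\int u=0 .
\end{equation}
The first follows from \eqref{pt} by Schur's test. For the second, the terms with $\eta_j\le\theta^{-1/3}s$ sum to an operator bounded by $\tO(\theta^{-1/3})\Im G$. For them we use Schur's product theorem, the identity $(\Im G)^{\circ2}=\frac12(T-\Re S)$ and Proposition~\ref{LL}. The other terms sum to a positive $\Sigma'$ with $\|\Sigma'\|\lesssim\theta^{1/3}/s$, and $\|\Sigma'\circ\Sigma\|\le\|\Sigma'\|\sup_x\Sigma(x,x)$.

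The drift of $\Xi_t$ is an integral over $w$. In each term, $i\ge1$ of the four arguments $\Sigma$ are replaced by kernels $G^j_w\otimes G^j_w$ or their conjugates. At good $w$ the coefficient is $\tO(\theta)$ for $i=1$, by \eqref{flow}, and $\tO(1)$ for $i\ge2$.

Two simplifications are possible. The points $w\in\cB$ contribute in total $\lesssim\nu^3|\cB|/V$, by \eqref{crude}. Next put $\zeta=z_t+2i\nu^{20}/V$ and replace each $G^j_w$ by $\tilde G^j_w$, where $\tilde G^j=G^j-G(\zeta)$. By \eqref{crude} and Ward's identity this costs in total $\lesssim\nu^3\nu^{-10}$. The gain is that $|\tilde G^j|\le C\Sigma$ as functions of $H$.

The terms with $i=1$ are now $\lesssim\theta\,\Xi_t/s$, because
\[
\|\Sigma^{-1/2}\tilde G^j\,u\,\tilde G^j\Sigma^{-1/2}\|\le C\|u\|_\infty\|\Sigma\|\lesssim\|u\|_\infty/s .
\]

For $i\ge2$ put $\mathcal Y=V^{-2}(\Sigma^{1/2})^{\otimes4}\cC$, so that $\|\mathcal Y\|^2=\Xi_t$. By Cauchy--Schwarz these terms are bounded by $\tO(1)$ expressions
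\begin{equation}\label{contr}
\int\|\mathcal Y(\phi^1_w,\dots,\phi^i_w,\cdot)\|^2dw,
\end{equation}
in which each $\phi_w$ is some $\Sigma^{-1/2}\tilde G^j_w$ or its conjugate. The Gram kernel $\langle\phi_w,\phi_{w'}\rangle$ is the kernel of $|\tilde G^j|^2\Sigma^{-1}\le C\Sigma$. By Schur's product theorem, \eqref{contr} is at most $C\|\Sigma^{\circ i}\|\,\Xi_t$. For $i=3,4$ this is $\lesssim\theta\,\Xi_t/s$. For $i=2$ the same argument and \eqref{had} bound the part with mean zero in $w$ by $\tO(\theta^{1/3}\Xi_t/s)$.

There remains the mean over $w$ for $i=2$. It inserts into two slots of $\cC$ an operator $F$, which is a product of two of the $\tilde G^j$ or their adjoints. The result in the other two slots is the operator $Vu-2F$, where $u(x)=F(x,x)-V^{-1}\Tr F$. So the mean contributes
\[
V^{-5}\|\Sigma^{1/2}(Vu-2F)\Sigma^{1/2}\|_{\rm HS}^2 .
\]
By the resolvent identity $F(x,x)$ is a sum of divided differences of $g(x)$. Proposition~\ref{LL} and Cauchy's estimate show that it is constant up to $\tO(\theta/s)$ at good points, and it is $\tO(1/s)$ on $\cB$. Hence $\|u\|^2\lesssim\theta^2V/s^2$. With \eqref{had}, $\|F\|\le C/s^2$ and $\Tr\Sigma^2\lesssim V/s$, the contribution is
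\[
\lesssim\frac1s\Bigl(\frac{\theta^{7/3}}{n^2}+\frac1{n^4}\Bigr)\lesssim\frac{n^{-3-1/27}}s .
\]

Gronwall's inequality now gives $\mathbb E\,\Xi_{t_*}\lesssim\nu^{-3-1/27}$. Return to the original units. On levels within $\nu$ of $E$ we have $\Sigma/V\ge c/\nu$. So the sum of $\cC_{abcd}^2$ over such quadruples has expectation $\lesssim\nu^{1-1/27}$ on the event of Proposition~\ref{LL}.

Now integrate over $E$, and let $m\le\nu^{1/1000}$. A quadruple lies within $m$ of $E$ for a set of energies of length at most $2m$. If that set is not empty, the quadruple lies within $\nu$ of $E$ for a set of length at least $\nu$. Thus for uniform $E$ the sum over the window of half-width $m$ has expectation $\lesssim m\nu^{-1/27}\le m^{-36}$. Markov's inequality proves Theorem~\ref{T2}, with $c_1=c_0/20000$. \qed

\section{The level statistics}

We prove Theorem~\ref{T3}. Energies and eigenfunctions are in the original units, while $g$ and $\kappa$ keep the normalization of section~\ref{sG}. We shrink the window to $m=(\log k)^{C_3}$ with $C_3$ large, and put $x=m^{1/100}$ and $J=x^{2.01}$.

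By \eqref{tail} we can split off, by thinning, a Poisson process of on average $J$ scatterers $w_j$ with $\alpha_j\in[x,2x]$. Let $H'$ be the billiard with the remaining scatterers. It is independent of the $w_j$, and Proposition~\ref{LL} and Theorems \ref{T1} and \ref{T2} apply to it. Condition on the number of the $w_j$, which we may assume to be $\asymp J$, and on their parameters. Put
\[
\epsilon_j=\frac1{4\pi(\Re g_\circ-\kappa_j)}\asymp-\frac1x,\qquad v=\sum_j\epsilon_j^2\asymp x^{0.01},\qquad E_0=E-\sum_j\epsilon_j .
\]
The law of $E_0$ is asymptotically that of $E$. Let $D$ be the diagonal matrix of the numbers $E_a'-E_0$ that lie in $[-m,m]$. Let $\Psi_j$ be the vector of the corresponding values $\sqrt{4\pi}\,\psi'_a(w_j)$. We show that near $E$ the spectrum of $H-E$ behaves like that of
\[
H_1=D+\sum_j\epsilon_j(\Psi_j\Psi_j^{T}-1).
\]

\emph{Truncation.} With probability tending to one the $w_j$ are good for $H'$ and more than $r_0$ apart. Let $G^{\rm out}$ be the part of the Green function $G'$ that comes from levels outside the window. We claim that for $|z-E_0|\le m^{1/2}$
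\begin{equation}\label{out}
G^{\rm out}(w_i,w_j;z)=\delta_{ij}\Re g_\circ+O(m^{-1/5}),
\end{equation}
with the diagonal regularized. Moving $z$ to $E_0$ costs $\tO(m^{-1/2})$. Then $G^{\rm out}$ differs from $\Re G'(E_0+im)$ by the integral of the odd function $u^{-1}\one_{|u|>m}-u/(u^2+m^2)$ against the spectral measure, centred at $E_0$. Cutting this function off at $|u|=m^2$ and smoothing it with a Poisson kernel of width $m^{1/2}$ costs $\tO(m^{-1/2})$, since $\Im g\lesssim1$. Proposition~\ref{LL} bounds what remains by $\tO(m^{-2/9})$. This proves \eqref{out}.

Let $z=E+\omega$, with $\omega$ in a compact subset of the upper half-plane. Let $\Gamma(z)$ be the matrix $G'(w_i,w_j)-\kappa_j\delta_{ij}$, and let $\Gamma_1$ be the same matrix with $G^{\rm out}$ replaced by $\delta_{ij}\Re g_\circ$. By Proposition~\ref{LL},
\[
\Im\Gamma(z)\ge cJ^{-3}\,\Im\Gamma(E+iJ^3)\ge c'J^{-3}.
\]
Hence $\det\Gamma_1/\det\Gamma=1+O(J^5m^{-1/5})\to1$. Now $-\partial_z\log\det\Gamma=\Tr(G-G')$, and $\Gamma_1$ gives the same difference for the finite matrices. Since $\Im\Tr G^{\rm out}\lesssim1/m$,
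\begin{equation}\label{trunc}
\Im\Tr(H-E-\omega)^{-1}=\Im\Tr(H_1-\omega)^{-1}+o(1).
\end{equation}

\emph{Gaussian replacement.} Fix $H'$ and $E$ such that the conclusions above hold. The matrices $\xi_j=\Psi_j\Psi_j^T-1$ are independent and centred. By Theorem~\ref{T2}, their covariances agree up to $m^{-15}$ with those of a GOE matrix with off-diagonal variance one. We replace them one by one with independent matrices of that kind.

Put $\Lambda=(|D|+v^2)^{-1/2}$. Proposition~\ref{LL} on dyadic scales gives $\Tr\Lambda^2\lesssim1$ and $|\Lambda\Psi_j|^2\lesssim1$. Thus $\|\Lambda\xi\Lambda\|_{\rm HS}\lesssim1$ for both kinds of matrix, up to negligible probability, and $\mathbb E(\Lambda\xi\Lambda)^2\lesssim v^{-2}$. By the matrix inequality of section~\ref{sF}, every mixed sum $U=\sum\epsilon_j\xi_j$ satisfies
\[
\|\Lambda U\Lambda\|\lesssim v^{-1/2}+1/x,
\]
again up to negligible probability.

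Let $\mathcal G(\omega)=(D+U-\omega)^{-1}$. A Neumann series gives $\|\Lambda^{-1}\mathcal G(iv^2)\Lambda^{-1}\|\le C$. The resolvent identity, applied twice, then gives $\|\Lambda^{-1}\mathcal G(\omega)\Lambda^{-1}\|\le Cv^2$. So the $r$th derivative of $\Tr\mathcal G(\omega)$ in a direction $\xi$ is at most $Cv^{2r+2}\|\Lambda\xi\Lambda\|^r_{\rm HS}$ for $r\le3$.

Consider the expectation of a function, with three bounded derivatives, of finitely many values $\Im\Tr\mathcal G(\omega)$. Taylor expansion shows that all replacements together change it by
\[
\tO\bigl(v^{13}/x+v^9m^4m^{-15}\bigr)=o(1).
\]
Thus $H_1$ may be replaced by $D+\sqrt v\,W$, with $W$ a GOE matrix.

\emph{Dyson Brownian motion.} We use Theorem 2.2 of Landon \emph{et al} (2019). Let $Y$ be a real diagonal matrix of size $d$ with $\|Y\|\le d^C$. Suppose that $d^{-1}\Im\Tr(Y-z)^{-1}$ lies between positive constants for $|\Re z|\le\beta$ and $\beta'\le\Im z\le10$. Suppose also that $1/d\le\beta'$, $\beta\le d^{-\sigma}$ and $d^\sigma\beta'\le t\le d^{-\sigma}\beta^2$ for some $\sigma>0$. Then the correlation functions of $Y+\sqrt{t/d}\,W$ at zero converge weakly to those of the GOE. They are to be scaled with the density of the free convolution of the spectral measure of $Y$ with the semicircle law of variance $t$.

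Here $d\sim2m$ is the size of $D$. We take $Y=D/d$, $t=v/d$, $\beta=d^{-1/4}$ and $\beta'=\sqrt v/d$. Theorem~\ref{T1}(b) verifies the hypothesis. It also shows that the Stieltjes transform is $O(\log d)$, with imaginary part $\pi+o(1)$, for $|\Re z|\le\beta$ and $\beta'\le\Im z\le\beta$. By subordination the density of the free convolution at zero is $1+o(1)$. So the eigenvalues of $D+\sqrt vW$ converge to the GOE bulk process of unit density.

Finally, $\sum_a(1+(E_a-E)^2)^{-1}$ is tight, as one sees by averaging over $E$. Every continuous function of compact support is a limit of combinations of Poisson kernels in the norm $\sup_u(1+u^2)|\cdot|$. So \eqref{trunc} and the replacement transfer the convergence to $H$. \qed

\section{Discussion}

The matrix model of St\"ockmann (2002) rests on two hypotheses about the empty billiard, Gaussian amplitudes and a random-matrix spectrum. Neither has been used here. In the range \eqref{range} the scatterers themselves produce extended states, Weyl's density of states and Gaussian fourth moments, whatever the shape of the $C^{1,1}$ wall. Under \eqref{tail} they also produce GOE statistics. The results have the following limitations.

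(i) Nothing is proved for $N<L(\log L)^{C_0}$. The scaling theory of localization predicts a localization length $e^{c\ell}$. This would put the crossover at $N=L$ up to logarithms, so the power of $L$ in the lower bound of \eqref{range} is expected to be sharp. The constant $C_0$ is large.

(ii) Theorems \ref{T1} and \ref{T2} include identical scatterers, but Theorem~\ref{T3} does not. Its proof needs a polylogarithmic number of very weak ones. Theorems \ref{T2} and \ref{T3} also involve an average over the energy.

(iii) The law of the scattering lengths is fixed, so the renormalized coupling is at most of order $1/\log N$. Couplings tuned with the energy to resonance are not covered.

(iv) The exponent $11/10$ is dictated by the simple treatment of the wall in the appendix.

\appendix
\section{The billiard without scatterers}

\begin{proof}[Proof of Lemma \ref{wall}]
The decay is the Combes--Thomas estimate. Let $y$ have depth $\delta\le\rho\log^2k$. Then $y^*$ lies outside $\Omega$, and $|x-y|\le3|x-y^*|$ for $x\in\Omega$. The function $u=M_y-\Phi(\cdot-y)+\Phi(\cdot-y^*)$ solves $(\Delta+z)u=0$ in $\Omega$.

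The curvature of the wall is $O(1/k)$. So for $x$ on the wall, $|x-y|$ and $|x-y^*|$ differ by at most $C\delta|x-y|/k\le C|x-y|^2/k$. Since $|\nabla\Phi(x)|\le C(|x|^{-1}+|x|^{-1/2})e^{-c|x|/\rho}$, the boundary values of $u$ are at most $C\rho^{3/2}k^{-1}e^{-c'|x-y|/\rho}$.

Let $u_1$ solve $(1-\Delta)u_1=0$ with the same boundary values. The maximum principle gives a bound of the same form in all of $\Omega$. Now $u=u_1+(z+1)Mu_1$, and $\|M\|_{2\to\infty}\le C\rho$ by the resolvent identity at $-1$. Hence $|u|\le C\rho^{7/2}/k\le C/\ell$. For deeper $y$ omit the image; the boundary values are then negligible. The last assertions follow from $\Phi(x)=\frac1{2\pi}\log_+|x|^{-1}+O(1)$ and $|\Phi(x)|\le C|x|^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{init}]
By Lemma~\ref{wall},
\begin{equation}\label{P0}
P_0(x,y)\le\frac{Ce^{-c|x-y|/\ell}}{\ell|x-y|}+C\ell^{-3}\one_{|x-y|\le\ell\log^2k}.
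\end{equation}

\emph{The operator norms.} It suffices to work in a disc of radius $C\ell\log^2k$. There $y^*$ may be replaced by the image $\sigma y$ in one fixed line, since the two differ by $\tO(\ell^2/k)$. The remainder in Lemma~\ref{wall} contributes $\tO(\ell^{1/2})$ by Schur's test. Remove smoothly the pairs with $|x-y|\le\epsilon\ell$ and those with a point of depth at most $\epsilon\ell$. By \eqref{P0} and Schur's test this costs $\tO(\epsilon^{1/2}\ell)$.

What remains is a sum of products of two of the waves $\Phi(x-y)$, $\Phi(x-\sigma y)$ and their conjugates. The two squared moduli occur only in $T$. They are smooth, and $1-\Pi$ gains a factor $\tO(b/\epsilon\ell)$ on them.

Every other product has a smooth amplitude and a phase proportional to $2|x-y|$, $2|x-\sigma y|$ or $|x-y|\pm|x-\sigma y|$. The mixed Hessian of $|x-y|$ has norm $1/|x-y|$. Also $|x-\sigma y|^2-|x-y|^2$ is four times the product of the distances of $x$ and $y$ from the line. So each phase has a mixed second derivative of size $\gtrsim\epsilon^2/\ell$. An operator with phase $\ell\phi(x,y)$, smooth compactly supported amplitude and one nonvanishing mixed second derivative of $\phi$ has norm $O(\ell^{-1/2})$ (H\"ormander 1973, applied in one variable). After rescaling by $\ell$ and a partition of unity, these products therefore have norm $\tO(\epsilon^{-C}\ell^{1/2})$. Choose $\epsilon$ to be a small negative power of $\ell$, and then $c_0$ small.

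\emph{The function $F$.} Let $\Omega'$ be the set of points of depth at least $c\ell$. By Ward's identity the row sums of $P_0$ have average $1+o(1)$ over each cell. By \eqref{P0}, for small $c$ and large $C$ at least half of this mass goes to points of $\Omega'$ within distance $C\ell$.

If $x,y$ have depth at least $c\ell/2$ and $|x-y|\le c'\ell$, the direct wave dominates its image, so $P_0(x,y)\ge c''\ell^{-2}$. Mollifying $f$ on the scale $c'\ell/2$ therefore gives \eqref{ext} on $\Omega'$. The domains $\Omega'/k$ are connected and uniformly Lipschitz. So $F$ extends to the plane with comparable Dirichlet integral, and can be made constant far away. Mollify once more on the scale $\ell$. For $x$ in any cell and $y\in\Omega'$ with $|x-y|\le C\ell$, write
\[
f(x)-F(x)=[f(x)-f(y)]+[f(y)-F(y)]+[F(y)-F(x)].
\]
Square and integrate against $P_0$. Since $f$ is constant on cells, this gives \eqref{ext} on $\Omega$.

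\emph{The operator $B_0$.} On a disc of radius $\ell\log^2k$ write $\cA f=d\,(f-c)-T(f-c)$. Here $c$ is the mean of $F$ over a disc three times as large. The mean square of $s_0d-1$ over each cell is $\tO(\theta_0^2)$, and $\|s_0(1-\Pi)T\|\le C\theta_0$. So on the small disc the norm of $B_0f$ is $\tO(\theta_0)$ times the norm of $f-c$ on the large one. Sum the squares over a covering, and apply \eqref{ext} and Poincar\'e's inequality.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=0pt \parsep=0pt}
\item Albeverio S, Gesztesy F, H{\o}egh-Krohn R and Holden H 2005 \emph{Solvable Models in Quantum Mechanics} 2nd edn (Providence: AMS Chelsea)
\item Black A, Drogin R and Hern\'andez F 2025 Self-consistent equations and quantum diffusion for the Anderson model, arXiv:2506.06468
\item Dubova S, Yang K, Yau H-T and Yin J 2025 Delocalization of two-dimensional random band matrices, arXiv:2503.07606
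\item Guhr T and St\"ockmann H-J 2004 A supersymmetry approach to billiards with randomly distributed scatterers II: correlations, arXiv:cond-mat/0405062
\item H\"ormander L 1973 \emph{Ark. Mat.} \textbf{11} 1
\item Kudrolli A, Kidambi V and Sridhar S 1995 \emph{Phys. Rev. Lett.} \textbf{75} 822
\item Kyng R and Sachdeva S 2016 Approximate Gaussian elimination for Laplacians, \emph{Proc. 57th IEEE Symp. on Foundations of Computer Science} 573
\item Lai X and Yang F 2026 Localization lengths for two-dimensional random band matrices: exponential lower bounds, arXiv:2609.24426
\item Landon B, Sosoe P and Yau H-T 2019 \emph{Adv. Math.} \textbf{346} 1137
\item OpenAI 2026a Absolutely continuous spectrum for weak-disorder Anderson models in dimensions at least three, preprint, github.com/openai/math
\item OpenAI 2026b Pure-point spectrum for the two-dimensional Anderson model at every positive disorder, preprint, github.com/openai/math
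\item Schlag W, Shubin C and Wolff T 2002 \emph{J. Anal. Math.} \textbf{88} 173
\item St\"ockmann H-J 2002 \emph{J. Phys. A} \textbf{35} 5165, arXiv:cond-mat/0207351
\item Tropp J A 2011 \emph{Electron. Commun. Probab.} \textbf{16} 262
\item Uebersch\"ar H 2015 Spectral geometry of flat tori with random impurities, arXiv:1509.04466
\item von Soosten P and Warzel S 2019 Random characteristics for Wigner matrices, \emph{Electron. Commun. Probab.} \textbf{24}
\item Yang F and Yin J 2026 Delocalization and bulk universality for finite-volume Anderson models at weak disorder, arXiv:2612.36895
\item Yau H-T and Yin J 2025 Delocalization of one-dimensional random band matrices, arXiv:2501.01718
\end{list}

\end{document}
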